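# Sharp Approximation Rates for the Bernstein Sieve of Isotropic Covariance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ghosh approximate isotropic covariance functions valid in $\mathbb R^\infty$ by nonnegative combinations of $m$ basis functions derived from Bernstein polynomials. We determine how fast this sieve converges and how much is gained by tuning its range parameter or moving its poles. For a fixed range, we characterize the covariances approximated uniformly at rate $(\log m)^{-\nu}$. For the Matérn covariance of any smoothness $\nu>0$, the best uniform error has exact order $(\log m)^{-\nu}$ with a fixed range and $(\log m/m)^{\nu}$ with the best range. With the best poles it is $\exp\{-2\pi\sqrt{\nu m}+O(\log m)\}$, which is also the error of unconstrained rational approximation of degree $m$ in the squared distance. For the Gaussian covariance, in contrast, moving the poles improves on the best range only by the asymptotic factor $1.544\ldots$. The Matérn and Gaussian results are proved in every $L_q$ norm, $1\le q\le\infty$. Exact orders are also obtained for a range of generalized Cauchy covariances.

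## 1 Introduction

A geostatistical model describes the dependence in a random field $Y$ through its covariance. Under isotropy, $\mathrm{Cov}(Y(\mathbf s),Y(\mathbf s'))=C(\|\mathbf s-\mathbf s'\|_2)$, and an estimate of $C$ must be positive definite to be usable for prediction. By Schoenberg (1938), a continuous $C$ is valid in every dimension exactly when
$$
C(h)=\int_{[0,\infty)}e^{-th^2}\,dF(t) \tag{1}
$$
for a finite positive measure $F$. We denote this class by $\mathcal S$ and write $\bar F(t)=F((t,\infty))$.

Many nonparametric estimators secure validity by modelling such a measure. Shapiro and Botha (1991) discretized the spectral measure in a fixed dimension, and Huang et al. (2011) used splines. Choi et al. (2013) used B-splines for the class $\mathcal S$, while Siriwardana et al. (2026) use discrete measures in (1). Wang and Ghosh (2026) introduced the basis
$$
A_{k,m}(h)=\prod_{j=k}^m\Big(1+\frac{h^2}{j}\Big)^{-1},\qquad 1\le k\le m .
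$$
They proved that its nonnegative combinations approximate every member of $\mathcal S$ with a continuous spectral density, and they based a sieve maximum likelihood estimator on it. Their theorem gives no rate. In their examples a Matérn covariance needs $m=3$ and a Cauchy covariance needs $m=461$, and they add a range parameter to keep $m$ small.

Two other lines of work bear on this sieve. Its mixing measures are multiples of acyclic phase-type laws in the canonical form of Cumani (1982); Horváth and Vicario (2023) build such laws from Bernstein polynomials. Aldous and Shepp (1987) showed that the Erlang law is the least variable phase-type law of a given order. The sieve also consists of rational functions of $h^2$. Newman (1964) discovered root-exponential rational approximation at a branch point, and Stahl (2003) showed that the best uniform error for $x^\nu$ on $[0,1]$, $\nu\notin\mathbb N$, is asymptotic to $4^{1+\nu}|\sin\pi\nu|e^{-2\pi\sqrt{\nu m}}$. Andersson (1988) and Pekarskii (1995) obtained rates of this kind for Stieltjes transforms of positive measures. Sums of Gaussian kernels form a different approximating family, treated by Tronarp et al. (2018) and in arXiv:2612.31705.

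These results do not give the rates of the sieve, whose poles are prescribed and whose weights are nonnegative. Even with free poles, rational approximation theory does not supply a valid covariance for a Matérn target, because the jump of that function across its branch cut changes sign infinitely often.

We obtain matching upper and lower bounds. The lower bounds for the Bernstein sieve come from inequalities that its members satisfy and the target violates. The Matérn upper bounds come from an explicit expansion whose weights are nonnegative despite the sign changes. The Matérn covariance turns out to be asymptotically the hardest of the three examples of Wang and Ghosh. Tuning the range raises its rate from logarithmic to algebraic, and moving the poles raises it to the best rational rate, up to a power of $m$.

Section 2 states the approximation results. Section 3 draws their consequences for estimation, and Section 4 concludes. The proofs are in the Appendix.

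## 2 Models for Isotropic Covariance Functions

Let $\lambda=(\lambda_1\ge\dots\ge\lambda_m>0)$. We call these numbers the *poles*, and put
$$
P_k(x)=\prod_{j=1}^k\Big(1+\frac{x}{\lambda_j}\Big),\qquad
\mathcal A(\lambda)=\Big\{G(h)=\sum_{k=1}^m\frac{w_k}{P_k(h^2)}:\ w_k\ge0\Big\}.
$$
If $T_k$ is a sum of independent exponential variables with rates $\lambda_1,\dots,\lambda_k$, then $1/P_k(x)=\mathbb E e^{-xT_k}$. Hence $\mathcal A(\lambda)\subset\mathcal S$. The mean and variance of $T_k$ are
$$
t_k=\sum_{j\le k}\lambda_j^{-1},\qquad v_k=\sum_{j\le k}\lambda_j^{-2}.
$$
The Bernstein sieve with range $\rho$, denoted by $\mathcal A_{m,\rho}$, is generated by the functions $A_{k,m}(h/\rho)$. It is the case $\lambda_j=\rho^2(m+1-j)$, for which
$$
\lambda_1=\rho^2m,\qquad t_m=H_m/\rho^2,\qquad H_m=\sum_{j\le m}1/j. \tag{2}
$$

Fix $1\le q\le\infty$. Unless stated otherwise, norms are taken over $h\in(0,\infty)$, including for functions written in terms of $x=h^2$. Let $E(C;\lambda)$ and $E_{m,\rho}(C)$ be the $L_q$ distances from $C$ to $\mathcal A(\lambda)$ and $\mathcal A_{m,\rho}$, and set
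$$
E_m^{\rm range}(C)=\inf_{\rho>0}E_{m,\rho}(C),\qquad E_m^{\rm free}(C)=\inf_{\lambda}E(C;\lambda).
$$
Finally, $E_m^{\rm rat}(C)$ is the distance to all real rational functions of $h^2$ of degree at most $m$, whether or not they are covariances. Thus
$$
E_m^{\rm rat}\le E_m^{\rm free}\le E_m^{\rm range}\le E_{m,\rho}.
$$

Asymptotic statements refer to $m\to\infty$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $q$, the target and any parameter declared fixed, but not otherwise on $m$ or the poles. Throughout,
$$
s=\nu+\frac1{2q}.
$$

### 2.1 Approximation Theory

We begin with a direct and inverse theorem for the whole class $\mathcal S$.

**Theorem 2.1 (Fixed Range).** *Let $q=\infty$ and $C\in\mathcal S$, and fix $\rho,\nu>0$. The following are equivalent.*

1. *$E_{m,\rho}(C)=O((\log m)^{-\nu})$.*
2. *There are $G_m\in\mathcal S\cap\operatorname{span}\mathcal A_{m,\rho}$ with $\|C-G_m\|_\infty=O((\log m)^{-\nu})$.*
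3. *$\bar F(t)=O(t^{-\nu})$ as $t\to\infty$, and $C(h)=O((\log h)^{-\nu})$ as $h\to\infty$.*

**Remark 1.** An algebraic uniform rate at a fixed range forces all moments of $F$ to be finite. It is therefore possible only for infinitely mean-square differentiable fields. By statement 2, negative weights do not remove this obstruction if the approximant is to remain valid in $\mathbb R^\infty$.

Our main result concerns the Matérn covariance $M_\nu(h)=2^{1-\nu}h^\nu K_\nu(h)/\Gamma(\nu)$.

**Theorem 2.2 (Matérn Covariance).** *Let $\nu>0$ and $1\le q\le\infty$.*

1. *(Given range) There is $b=b(\nu,q)>0$ such that, for each fixed $\rho_0>0$,*
$$
E_{m,\rho}(M_\nu)\asymp\Big(\frac{\rho^2}{\log m}\Big)^{s}\quad\text{uniformly for}\quad \frac{b\log m}{\sqrt m}\le\rho\le\rho_0 .
$$
2. *(Best range) $E_m^{\rm range}(M_\nu)\asymp(\log m/m)^s$. Every sequence of ranges attaining this order satisfies $\rho_m\asymp\log m/\sqrt m$.*
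3. *(Best poles) Both $E_m^{\rm free}(M_\nu)$ and $E_m^{\rm rat}(M_\nu)$ are of the form*
$$
\exp\{-2\pi\sqrt{sm}+O(\log m)\}.
$$

The poles used in part 3 depend on $\nu$ and $q$. A root-exponential rate is also available with poles that depend only on $m$.

**Corollary 2.3.** *Let $\lambda_j=\exp\{(m/2-j)/\sqrt m\}$ for $1\le j\le m$. For all $\nu,\ell>0$ and $1\le q\le\infty$ there is $c>0$ such that $E(M_\nu(\cdot/\ell);\lambda)\le e^{-c\sqrt m}$ for large $m$.*

Next consider the generalized Cauchy covariance $C_{\nu,\alpha}(h)=(1+h^{2\nu})^{-\alpha/\nu}$ of Gneiting and Schlather (2004). For $\nu<1$, the range must balance roughness at the origin against slow decay.

**Theorem 2.4 (Cauchy Covariance).** *Let $1\le q\le\infty$ and $1/(2q)<\alpha<1$, and put $\beta=\alpha-1/(2q)$.*

1. *If $0<\nu<1$, then $E_m^{\rm range}(C_{\nu,\alpha})\asymp(m\log m)^{-s\beta/(s+\beta)}$.*
2. *For fixed $\rho\le1$, $E_{m,\rho}(C_{1,\alpha})\asymp m^{-\beta}$.*

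For the Gaussian covariance, no choice of poles changes the order. Define
$$
\gamma_q=\tfrac12\min_{p_0,p_1\in\mathbb R}\big\|(h^4+p_1h^2+p_0)e^{-h^2}\big\|_q,\qquad \omega(y)=\frac{e^y-1}{y^2},
$$
and let $\omega_*=\min_{y>0}\omega(y)=1.544\ldots$.

**Theorem 2.5 (Gaussian Covariance).** *Let $C(h)=e^{-h^2}$ and $1\le q\le\infty$, and fix $\rho>0$. Then*
$$
mE_{m,\rho}(C)\to\omega(\rho^2)\gamma_q,\qquad mE_m^{\rm range}(C)\to\omega_*\gamma_q,\qquad mE_m^{\rm free}(C)\to\gamma_q .
$$

### 2.2 Illustrations

Wang and Ghosh report the smallest $m$ giving a relative $L_2$ error below $0.05$, with $\rho=1$ and weights summing to one. The table sets their values beside our orders, which allow any nonnegative weights.

| Target | Reported $m$ | Order of $E_{m,1}$ in $L_2$ |
|---|---|---|
| Gaussian, $e^{-h^2}$ | 4 | $m^{-1}$ |
| Cauchy, $(1+h^2)^{-1/2}$ | 461 | $m^{-1/4}$ |
| Matérn, $\nu=1$ | 3 | $(\log m)^{-5/4}$ |

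The example that is easiest at the 5% level is the hardest at high accuracy.

The effect of the poles is clearest for the exponential covariance $e^{-h}=M_{1/2}(h)$. The least $m$ giving uniform error $\epsilon$ satisfies, as $\epsilon\to0$,
$$
\log m\asymp\epsilon^{-2},\qquad m\asymp\epsilon^{-2}\log\frac1\epsilon,\qquad m\sim\frac{\log^2(1/\epsilon)}{2\pi^2}
$$
for a fixed range, the best range and the best poles, respectively.

## 3 Consequences for Sieve Maximum Likelihood Estimation

An estimator cannot be closer to the truth than the set in which it takes values. The sets $\mathcal A_{m,\rho}$ increase with $m$ (Wang and Ghosh, 2026), so Theorem 2.2 and Lemma A.1(a) give the following bounds for every design and every data set.

**Corollary 3.1.** *Let $\hat C_n\in\mathcal A_{\hat m,\hat\rho}$, where $\hat m\le m_n$ and $\hat\rho>0$ may depend on the data, and $m_n\to\infty$. Then*
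$$
\|\hat C_n-M_\nu\|_q\gtrsim(\log m_n/m_n)^s .
$$
*If $\hat\rho\ge\delta$ for a fixed $\delta>0$, then $\|\hat C_n-M_\nu\|_q\gtrsim(\log m_n)^{-s}$.*

The consistency theorem of Wang and Ghosh uses $\rho=1$. Their algorithm takes $\hat m\le 1+n^{0.9}$ for sample size $n$, and searches for $\rho$ between the smallest and largest observed distances. When the sites are uniformly separated, both versions therefore have uniform error at least of order $(\log n)^{-\nu}$ at $M_\nu$.

Even with an unrestricted range, a uniform error of order $n^{-1/2}$ requires $m_n\gtrsim n^{1/(2\nu)}\log n$. For $\nu\le1/2$, this eventually exceeds the number of observations.

## 4 Conclusion

The limitation of the Bernstein sieve for the rough covariances studied here lies in the identity $\lambda_1t_m=mH_m$. Accuracy near the origin needs a large $t_m$, accuracy in the tail needs a large $\lambda_1$, and the range only exchanges one for the other. Geometrically spaced poles remove this constraint while keeping the product formula, the nonnegative weights and validity in every dimension. For the Gaussian covariance, the Bernstein sieve is already within a constant factor of the best choice of poles.

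Our upper bounds concern best approximation. We have not shown that a likelihood maximizer attains them, and the stochastic error with geometric poles remains to be studied. The power of $m$ in Theorem 2.2(3) is also left open.

## Appendix A. Proof of Main Results

### A.1 Lower Bounds for Arbitrary Poles

Given $\nu>0$, fix an integer $r>\nu$ and a number $\theta\in(2^\nu,2^r)$. Put $\psi(y)=e^{-y}(1-e^{-y})^r$ and define the linear operator
$$
DC(x)=\sum_{i=0}^r(-1)^i\binom ri C\big(\sqrt{(i+1)x}\big).
$$
For $C\in\mathcal S$ we have $DC(x)=\int\psi(xt)\,dF(t)$.

**Lemma A.1.** *Let $C\in\mathcal S$. The following hold uniformly in $m$ and $\lambda$.*

*(a) If $\bar F(t)\sim c_0t^{-\nu}$ as $t\to\infty$, with $c_0>0$, then $E(C;\lambda)\gtrsim(1+t_m)^{-s}$.*

*(b) $E(M_\nu;\lambda)\gtrsim e^{-7\sqrt{\lambda_1}}$.*

*(c) If $C(h)\sim h^{-2\alpha}$ as $h\to\infty$, with $1/(2q)<\alpha<1$, then $E(C;\lambda)\gtrsim(1+\lambda_1)^{-\alpha+1/(2q)}$.*

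Part (a) applies to $M_\nu$, whose mixing density is $t^{-\nu-1}e^{-1/(4t)}/(4^\nu\Gamma(\nu))$.

*Proof.* Let $G\in\mathcal A(\lambda)$ and $\Delta=C-G$. We use repeatedly that $\|\Delta(b\,\cdot)\|_q\le\|\Delta\|_q$ for $b\ge1$.

(a) First take $G(h)=1/P_k(h^2)$ and fix $x>0$ with $xt_m\le1$. Tilting the law of $T_k$ by $e^{-xt}$ gives a sum $T'$ of independent exponentials with rates $\lambda_j+x$. Its mean $\mu$ is at most $t_m$. With $Z=1-e^{-xT'}$,
$$
P_k(x)DG(x)=\mathbb EZ^r,
$$
$$
P_k(x)DG(2x)=\mathbb E\{Z^r(1-Z)(2-Z)^r\}\ge2^r\{\mathbb EZ^r-(r+1)\mathbb EZ^{r+1}\}.
$$
Since $Z\le xT'$, Minkowski's inequality gives $\mathbb EZ^{r+1}\le(r+1)!\,(x\mu)^{r+1}$. Since $\mathbb Ee^{-xT'}\le(1+x\mu)^{-1}$, Jensen's inequality gives $\mathbb EZ^r\ge(x\mu/2)^r$. Hence
$$
DG(2x)\ge\theta\,DG(x)
$$
whenever $xt_m$ is below a constant depending only on $r$ and $\theta$. This inequality is linear, so it holds for all $G\in\mathcal A(\lambda)$.

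For the target, integration by parts and dominated convergence give, as $x\to0$,
$$
DC(x)=\int_0^\infty\psi'(y)\bar F(y/x)\,dy\sim c_0\nu x^\nu\int_0^\infty\psi(y)y^{-\nu-1}dy .
$$
Because $\theta>2^\nu$, it follows that $\theta D\Delta(h^2)-D\Delta(2h^2)\gtrsim h^{2\nu}$ for $h^2\le c/(1+t_m)$. Taking the $L_q$ norm over this interval proves (a).

(b) For $x\ge\lambda_j$ we have $(\lambda_j+9x)^2\ge(\lambda_j+x)(\lambda_j+49x)$. Each basis function therefore satisfies $G(3h)^2\le G(h)G(7h)$ for $h^2\ge\lambda_1$. By the arithmetic–geometric mean inequality and linearity, every $G\in\mathcal A(\lambda)$ satisfies
$$
2G(3h)-e^{-3h}G(h)-e^{3h}G(7h)\le0,\qquad h^2\ge\lambda_1 .
$$
Since $M_\nu(h)\sim ch^{\nu-1/2}e^{-h}$, the same expression for $M_\nu$ exceeds $e^{-4h}$ for all $h\ge h_1(\nu)$. Subtract and take the $L_q$ norm over $[h_0,h_0+1]$, where $h_0=\max(h_1,\sqrt{\lambda_1})$. This gives $e^{3h_0}\|\Delta\|_q\gtrsim e^{-4h_0}$.

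(c) The function $(h^2+\lambda_1)G(h)$ is nonincreasing. Thus $G(bh)\le2b^{-2}G(h)$ for $b\ge1$ and $h^2\ge\lambda_1$. Fix $b$ with $b^{-2\alpha}>2b^{-2}$. Then
$$
\Delta(bh)-2b^{-2}\Delta(h)\gtrsim h^{-2\alpha},\qquad h\ge\max(h_1,\sqrt{\lambda_1}),
$$
for a constant $h_1$. Take the $L_q$ norm over this half-line. ∎

### A.2 Proof of Theorem 2.1

Statement 1 clearly implies statement 2.

*Statement 2 implies statement 3.* We have
$$
A_{k,m}(h)=\frac{\mathrm{Beta}(k+h^2,m-k+1)}{\mathrm{Beta}(k,m-k+1)} .
$$
Hence $G_m(h)=\int_0^1y^{h^2/\rho^2}p(y)\,dy$ for a polynomial $p$ of degree less than $m$. Uniqueness of Laplace transforms and $G_m\in\mathcal S$ force $p\ge0$ on $[0,1]$.

Expansion in Legendre polynomials gives $\max_{[0,1]} p^2\le m^2\int_0^1p^2$. Therefore $\max_{[0,1]} p\le m^2\int_0^1p=m^2G_m(0)\lesssim m^2$. If $F_m$ is the mixing measure of $G_m$, it follows that
$$
G_m(h)\lesssim m^2h^{-2},\qquad \bar F_m(t)\lesssim m^2e^{-\rho^2t}.
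$$
The first bound gives $C(m^2)\lesssim(\log m)^{-\nu}$. The condition on $C(h)$ follows by monotonicity.

Choose $\delta>0$ such that $\psi(2y)\ge\theta\psi(y)$ on $[0,\delta]$. For small $x$, take $m=\lfloor e^{\rho^2\delta/(3x)}\rfloor$. Then
$$
\theta DG_m(x)-DG_m(2x)\le\theta\bar F_m(\delta/x)\lesssim1/m ,
$$
and so $\theta DC(x)-DC(2x)\lesssim x^\nu$. Thus $\chi(x)=x^{-\nu}DC(x)$ satisfies
$$
\chi(x)\le(2^\nu/\theta)\chi(2x)+O(1)
$$
for small $x$. Since $2^\nu<\theta$, iteration shows that $\chi$ is bounded near zero. Consequently $F([t,2t])\lesssim DC(1/t)\lesssim t^{-\nu}$ for large $t$. Summing over dyadic intervals gives the bound on $\bar F$.

*Statement 3 implies statement 1.* Discard the mass of $F$ outside $I=[m^{-1/4},(\log m)/(4\rho^2)]$. Since $F([0,m^{-1/4}])\le eC(m^{1/8})$, this costs $O((\log m)^{-\nu})$.

For $t\in I$, let $k$ be the first index with $t_k\ge t$, and put $l=m+1-k$. From
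$$
\log\frac{m+1}{l+1}\le\rho^2t_{k-1}\le\tfrac14\log m
$$
we get $l\gtrsim m^{3/4}$. Both $t_k-t$ and $v_k$ are $O(1/l)$, so $\mathbb E|T_k-t|\lesssim m^{-3/8}$.

The inequality $0\le z^\vartheta-z\le1-\vartheta$ for $z,\vartheta\in(0,1]$ implies $|e^{-xT}-e^{-xt}|\le|T-t|/t$ for all $x\ge0$. Hence
$$
\|1/P_k(h^2)-e^{-th^2}\|_\infty\lesssim m^{-1/8}.
$$
Integrating the chosen basis functions over $I$ against $F$ gives the required member of $\mathcal A_{m,\rho}$. ∎

### A.3 An Expansion with Nonnegative Weights

Put $P_0=1$. For $u>0$, $x\ge0$ and $0\le k_0\le n\le m$, telescoping gives
$$
\frac{P_{k_0}(-u)}{P_{k_0}(x)(x+u)}=\sum_{k=k_0+1}^{n}\frac{P_{k-1}(-u)}{\lambda_kP_k(x)}+\frac{P_n(-u)}{P_n(x)(x+u)}. \tag{3}
$$
Let $n(u)=\#\{j:\lambda_j>u\}$ and $\tau(u)=\sum_{\lambda_j>u}\lambda_j^{-1}$. Denote by $\Theta_u(x)$ the last term of (3) when $n=n(u)$. Then
$$
0\le\Theta_u(x)\le\frac{e^{-u\tau(u)}}{x+u},\qquad \|\Theta_u\|_q\lesssim u^{-1+1/(2q)}e^{-u\tau(u)}. \tag{4}
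$$

Suppose that $k_0=0$ or $U\le\lambda_{k_0}$, and that $\sigma(u)/u$ is integrable on $(0,U)$. Integrating (3) yields
$$
S(x):=\int_0^U\frac{\sigma(u)P_{k_0}(-u)}{P_{k_0}(x)(x+u)}\,du=\sum_{k>k_0}\frac{w_k}{P_k(x)}+\int_0^U\sigma(u)\Theta_u(x)\,du, \tag{5}
$$
where
$$
w_k=\frac1{\lambda_k}\int_0^{\min(U,\lambda_k)}\sigma(u)P_{k-1}(-u)\,du .
$$

For the Bernstein poles with $m\ge2$ and $y=u/\rho^2\le m/2$,
$$
\tau(u)\ge\frac1{\rho^2}\log\frac{m+1}{y+1},\qquad e^{-u\tau(u)}\le\Big(\frac{y+1}{m+1}\Big)^y. \tag{6}
$$
The last expression is at most $m^{-y/2}$ if $y+1\le\sqrt{m+1}$, and at most $(2/3)^y$ otherwise. Hence, uniformly in $\rho>0$,
$$
\int_0^{\lambda_1/2}u^{s-1}e^{-u\tau(u)}du\lesssim(\rho^2/\log m)^s. \tag{7}
$$

To apply (5) to the Matérn covariance we need some standard facts from Watson (1944). For $\mu>0$, let
$$
\mathcal J_\mu(z)=\Gamma(\mu+1)(2/z)^\mu J_\mu(z)=\prod_{i\ge1}(1-z^2/j_{\mu,i}^2).
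$$
Then $|\mathcal J_\mu|\le1$ on $\mathbb R$, $j_{\mu,1}>\max(\mu,2)$, and $\sum_ij_{\mu,i}^{-2}=1/(4\mu+4)$. Sonine's integral states that
$$
\int_0^Vu^\nu\mathcal J_\nu(\sqrt u)(1-u/V)^n\,du=V^{\nu+1}\,\mathrm{Beta}(\nu+1,n+1)\,\mathcal J_{\nu+n+1}(\sqrt V). \tag{8}
$$
The function $f(z)=M_\nu(\sqrt z)$ is analytic off $(-\infty,0]$ and continuous up to each side of the cut. It satisfies
$$
|f(z)|\lesssim(1+|z|)^{\nu/2}e^{-\operatorname{Re}\sqrt z},\qquad
\sigma(u):=\frac1\pi\operatorname{Im}f(-u-i0)=\frac{u^\nu\mathcal J_\nu(\sqrt u)}{4^\nu\Gamma(\nu)\Gamma(\nu+1)}. \tag{9}
$$
We use this $\sigma$ through Section A.6. Note that $|\sigma(u)|\lesssim u^\nu$ for all $u>0$, and $\sigma(u)\asymp u^\nu$ on $(0,1]$.

**Claim 1.** *There is $\kappa=\kappa(\nu)\ge8$ with the following property. If $0<V\le\lambda_k$, and either $V\le1$ or $t_k\sqrt V\ge\kappa$, then*
$$
\int_0^V\sigma(u)P_k(-u)\,du\ge0 .
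$$

*Proof.* For $V\le1$ the integrand is nonnegative. Otherwise put $a=\sqrt V>1$. Let $N$ be a sum of independent Bernoulli variables with success probabilities $V/\lambda_j$, $j\le k$. Then
$$
P_k(-u)=\mathbb E(1-u/V)^N,\qquad \bar N:=\mathbb EN=Vt_k\ge\kappa a .
$$
By (8), it suffices to show that $\mathbb Ed_N\ge0$, where $d_n=\mathrm{Beta}(\nu+1,n+1)\mathcal J_{\nu+n+1}(a)$.

Always $|d_n|\le1$. For $n\ge2a$, every factor in the product for $\mathcal J_{\nu+n+1}(a)$ has the form $1-y$ with $0\le y\le1/4$, and $1-y\ge e^{-2y}$. Thus
$$
\mathcal J_{\nu+n+1}(a)\ge e^{-a^2/(2n)}\ge e^{-a/4}\ge e^{-\bar N/32}.
$$
Moreover, $\Pr(N>2\bar N)\le1/2$ and
$$
\Pr(N<2a)\le e^{2a}\mathbb Ee^{-N}\le e^{2a-\bar N/2}\le e^{-\bar N/4}.
$$
It follows that
$$
\mathbb Ed_N\ge c_\nu(2\bar N+1)^{-\nu-1}e^{-\bar N/32}\big(\tfrac12-e^{-\bar N/4}\big)-e^{-\bar N/4}.
$$
This is positive for all $\bar N\ge\kappa$ once $\kappa$ is large enough. ∎

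**Lemma A.2.** *There is $c_1=c_1(\nu)>0$ with the following property. Suppose that $a\ge8\kappa$ and*
$$
\sqrt u\,\tau(u)\ge\kappa\qquad\text{for }1\le u\le a^2. \tag{10}
$$
*Then some $G\in\mathcal A(\lambda)$ satisfies*
$$
\Big\|M_\nu-G-\int_0^{a^2}\sigma(u)\Theta_u\,du\Big\|_q\lesssim e^{-c_1a}. \tag{11}
$$
*In particular,*
$$
E(M_\nu;\lambda)\lesssim e^{-c_1a}+\int_0^{a^2}u^{s-1}e^{-u\tau(u)}du. \tag{12}
$$

*Proof.* Put $U=a^2$, and let $k_0$ be the first index with $t:=t_{k_0}\ge\kappa/a$. By (10) at $u=U$, this index exists and $\lambda_{k_0}>U$. Hence $t\le2\kappa/a$.

We first check that the weights in (5) are nonnegative. For $k>k_0$, apply Claim 1 to $P_{k-1}$ with $V=\min(U,\lambda_k)$.

- If $V=U$, then $t_{k-1}\sqrt V\ge ta\ge\kappa$.
- If $1<V<U$, then $t_{k-1}\ge\tau(V)$, and (10) applies.
- If $V\le1$, no condition is needed.

It remains to show that $|f(x)-S(x)|\lesssim e^{-c_1a}/(1+x)$ for $x>0$. Let $R_1=1/(16t^2)$. Take $R=R_1$ if $x\ge2R_1$, and $R=4R_1$ otherwise. In both cases
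$$
1\le R\le U,\qquad 2tR\le\sqrt R,\qquad tR\ge\frac a{32\kappa},\qquad |x-R|\ge\frac{x+R}3 .
$$
Cauchy's formula for $fP_{k_0}$ on the slit disc of radius $R$ gives
$$
f(x)-S(x)=f(x)\mathbf 1_{\{x>R\}}+\frac1{P_{k_0}(x)}\left\{\frac1{2\pi i}\oint_{|z|=R}\frac{f(z)P_{k_0}(z)}{z-x}\,dz-\int_R^U\frac{\sigma(u)P_{k_0}(-u)}{x+u}\,du\right\}.
$$

For $|z|=R\le\lambda_j$ we have $|1+z/\lambda_j|\le\exp\{(\operatorname{Re}z+R/2)/\lambda_j\}$. With $y=\cos(\frac12\arg z)\in[0,1]$, this gives
$$
\log\big|e^{-\sqrt z}P_{k_0}(z)\big|\le-\sqrt R\,y+tR\big(2y^2-\tfrac12\big)\le-tR/2 .
$$
On $[R,U]$ we have $0\le P_{k_0}(-u)\le e^{-tR}$. Finally, $x>R$ implies $\sqrt x\ge a/(8\kappa)$.

By (9), each of the three terms is therefore $O(e^{-c_1a}/(1+x))$, with powers of $a$ absorbed by taking $c_1$ small. This proves (11), and (12) follows from (4). ∎

### A.4 Proof of Theorem 2.2, Parts 1 and 2

By Lemma A.1 and (2), uniformly in $\rho>0$,
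$$
E_{m,\rho}(M_\nu)\gtrsim(1+H_m/\rho^2)^{-s}+e^{-7\rho\sqrt m}. \tag{13}
$$
This gives the lower bound in part 1.

For the upper bound, put $A=s/c_1$, $a=A\log m$ and $b=\sqrt2A$. On the stated range of $\rho$ we have $a^2\le\lambda_1/2$. By (6),
$$
\tau(a^2)\ge
\begin{cases}
\log(3/2)\,\log m,&\rho^2\le1/\log m,\\[2pt]
\rho_0^{-2}\log\dfrac{m+1}{A^2\log^3m+1},&\rho^2>1/\log m .
\end{cases}
$$
Thus $\tau(a^2)\to\infty$ uniformly. As $\tau$ is nonincreasing, (10) holds for large $m$. Now (12) and (7) give
$$
E_{m,\rho}(M_\nu)\lesssim m^{-s}+(\rho^2/\log m)^s\lesssim(\rho^2/\log m)^s .
$$

Taking $\rho=b\log m/\sqrt m$ gives the upper bound in part 2. For the lower bound, if $\rho\sqrt m\le(s/14)\log m$, the second term of (13) is at least $m^{-s/2}$. Otherwise the first term is $\gtrsim(\log m/m)^s$.

Finally, suppose that $E_{m,\rho_m}(M_\nu)\lesssim(\log m/m)^s$. The first term of (13) forces $\rho_m\lesssim\log m/\sqrt m$, and the second forces the reverse inequality. ∎

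### A.5 Proof of Theorem 2.2, Part 3

We use the following estimate of Ganelius (1976), in the form proved for all $s>0$ by Tanaka et al. (2016, Theorem 4.2).

**Ganelius Theorem.** *For $s>0$ and all large $n$, there are $b_1,\dots,b_n>0$ such that $B(\zeta)=\prod_{i\le n}(b_i-\zeta)/(b_i+\zeta)$ satisfies*
$$
\max_{0\le\zeta\le1}\zeta^s|B(\zeta)|\lesssim e^{-\pi\sqrt{sn}} .
$$

The next lemma is a version of the classical estimates for Stieltjes transforms (Andersson, 1988; Pekarskii, 1995). We give the Gaussian quadrature proof because we need the location of the poles and the signs of the coefficients.

**Lemma A.3.** *Let $\mu$ have a positive density on $(0,1)$ that is at most $c_0u^\nu$. For large $n$ there are distinct $u_1,\dots,u_n\in(0,1)$ and $d_1,\dots,d_n>0$ with*
$$
\Big\|\int\frac{d\mu(u)}{x+u}-\sum_{i=1}^n\frac{d_i}{x+u_i}\Big\|_q\lesssim n\,e^{-2\pi\sqrt{sn}} .
$$
*The constant depends only on $c_0$, $\nu$ and $q$.*

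*Proof.* With the numbers $b_i$ above, define two polynomials of degree $n$:
$$
p(u)=\prod_i(b_i^2-u),\qquad W(u)=\tfrac12\prod_i(b_i+\sqrt u)^2+\tfrac12\prod_i(b_i-\sqrt u)^2 .
$$
For $u,x\ge0$ they satisfy $W(u)>0$, $|p(u)|\le2|B(\sqrt u)|W(u)$ and $|W(-x)|\le p(-x)$.

Let $Q$ be the $n$th orthogonal polynomial for $d\mu/W^2$. Let $u_i$ be its zeros, and let $d_i/W(u_i)^2>0$ be the Gaussian quadrature weights. The quadrature is exact for
$$
\frac{W(u)^2-W(-x)^2Q(u)^2/Q(-x)^2}{x+u},
$$
which is a polynomial in $u$ of degree at most $2n-1$. Hence
$$
\int\frac{d\mu(u)}{x+u}-\sum_i\frac{d_i}{x+u_i}=W(-x)^2\int\frac{Q(u)^2}{Q(-x)^2}\,\frac{d\mu(u)}{W(u)^2(x+u)} .
$$

We can write $p(u)/p(-x)=Q(u)/Q(-x)+(x+u)\ell(u)$ with $\deg\ell<n$. By orthogonality, replacing $Q$ by $p$ can only increase the last integral. The error thus lies between $0$ and $4\int B(\sqrt u)^2(x+u)^{-1}d\mu(u)$, and its $L_q$ norm is
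$$
\lesssim\int_0^1u^{s-1}B(\sqrt u)^2\,du .
$$
Use $|B|\le1$ for $u\le e^{-n}$, and the Ganelius Theorem on the rest. ∎

*Upper bound for $E_m^{\rm free}$.* Set
$$
a=\frac{2\pi\sqrt{sm}}{c_1},\qquad L=\big\lceil e\max(\kappa a,\,2\pi\sqrt{sm})\big\rceil,\qquad N=\lceil L\log(ea^2)\rceil .
$$
Then $N=O(\sqrt m\log m)$. Begin with the $N$ poles $e^{i/L}$, $1\le i\le N$, in decreasing order.

For $1\le u\le a^2$, the interval $(u,eu]$ contains $L$ of these poles, so $u\tau(u)\ge L/e$. Thus (10) holds. By (4), the part $u\ge1$ of the integral in (11) has norm $\lesssim m^se^{-2\pi\sqrt{sm}}$. The part $u<1$ equals
$$
\frac1{P_N(x)}\int_0^1\frac{\sigma(u)P_N(-u)}{x+u}\,du .
$$

Apply Lemma A.3 with $d\mu=\sigma(u)P_N(-u)\,du$ and $n=m-N$. Append the nodes $u_1>\dots>u_n$ as the remaining poles, which leaves $P_1,\dots,P_N$ unchanged.

Now use (3) from index $N$ to index $N+i$, at $u=u_i$. The remainder vanishes and all coefficients are positive. Therefore $1/\{P_N(x)(x+u_i)\}\in\mathcal A(\lambda)$ for each $i$. Since $P_N(x)\ge1$, we obtain
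$$
E_m^{\rm free}(M_\nu)\lesssim m^se^{-2\pi\sqrt{sm}}+m\,e^{-2\pi\sqrt{s(m-N)}}=\exp\{-2\pi\sqrt{sm}+O(\log m)\}.
$$

*Lower bound for $E_m^{\rm rat}$.* The argument combines duality with Newman's logarithmic integral, as is classical for functions like $x^\nu$. An additional damping factor suppresses the sign changes of $\sigma$.

Let $g$ be real rational of degree at most $m$, and suppose that $\Delta(h)=M_\nu(h)-g(h^2)$ lies in $L_q$. Then $g$ is bounded at infinity and has no pole on $[0,\infty)$. Write its poles, with multiplicity, as $-b_j^2$ with $\operatorname{Re}b_j>0$. Put
$$
B(\zeta)=\prod_j\frac{b_j-\zeta}{b_j+\zeta},\qquad \Psi(\zeta)=B(\zeta)^2(1+\zeta)^{-m}(\zeta+e^{-m})^{-1+1/q}.
$$
The $b_j$ are symmetric under conjugation. So $B$ is real on $(0,\infty)$, and $|B|\le1$ for $\operatorname{Re}\zeta\ge0$. Direct integration gives $\|\Psi(ih)\|_{q'}\lesssim m$, where $1/q+1/q'=1$.

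The function $g(-\zeta^2)\Psi(\zeta)$ is analytic in the closed right half-plane and is $O(|\zeta|^{-m})$. Its integral over the imaginary axis therefore vanishes. For $M_\nu$, rotate the half-line $h>0$ to $h=-i\zeta$, $\zeta>0$, and use (9). For large $m$ this gives
$$
m\|\Delta\|_q\gtrsim\operatorname{Re}\int_0^\infty\Delta(h)\Psi(ih)\,dh=\pi\int_0^\infty\sigma(\zeta^2)\Psi(\zeta)\,d\zeta. \tag{14}
$$

The part $\zeta\ge1$ of the last integral is $O(2^{-m})$. On $(0,1)$ the integrand is nonnegative, and on $[e^{-m},1/m]$ it is $\gtrsim\zeta^{2s-1}B(\zeta)^2$. For $\zeta>0$,
$$
\Big|\frac{b_j-\zeta}{b_j+\zeta}\Big|\ge\Big|\frac{|b_j|-\zeta}{|b_j|+\zeta}\Big|,\qquad\text{and}\qquad\int_{\mathbb R}\log\Big|\frac{1+e^y}{1-e^y}\Big|\,dy=\frac{\pi^2}2 .
$$
Substitute $\zeta=e^{-y}/m$ for $0\le y\le Y:=\pi\sqrt{m/s}$. By Jensen's inequality, the part $\zeta<1$ is
$$
\gtrsim m^{-2s}\int_0^Ye^{-2sy}B(e^{-y}/m)^2dy\ge m^{-2s}Y\exp\Big(-sY-\frac{\pi^2m}{Y}\Big)=m^{-2s}Ye^{-2\pi\sqrt{sm}} .
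$$
This dominates $2^{-m}$, so (14) gives the lower bound. Since $E_m^{\rm rat}\le E_m^{\rm free}$, part 3 follows. ∎

### A.6 Proof of Corollary 2.3

Rescaling $h$ reduces the problem to the target $M_\nu$ with all poles divided by $\ell^2$. After rescaling, $\lambda_1\asymp e^{\sqrt m/2}$ and $\lambda_m\asymp e^{-\sqrt m/2}$.

For $\lambda_m\le u\le\lambda_1/e$, the interval $(u,eu]$ contains at least $\lfloor\sqrt m\rfloor$ poles. Hence $u\tau(u)\ge\lfloor\sqrt m\rfloor/e$. For large $m$, condition (10) holds with $a=\lfloor\sqrt m\rfloor/(e\kappa)$. By (12), the error is
$$
\lesssim e^{-c_1a}+a^{2s}e^{-\sqrt m/e}+\lambda_m^s . \qquad ∎
$$

### A.7 Proof of Theorem 2.4

Cauchy's formula on the slit plane gives
$$
(1+x^\nu)^{-\alpha/\nu}=\int_0^\infty\frac{\sigma(u)}{x+u}\,du .
$$
For $\nu<1$, the density is $\sigma(u)=\pi^{-1}\operatorname{Im}(1+u^\nu e^{-i\pi\nu})^{-\alpha/\nu}$. The argument of this power lies in $(0,\pi\alpha)$, and $0\le\sigma(u)\lesssim\min(u^\nu,u^{-\alpha})$. For $\nu=1$, it is $\sigma(u)=\pi^{-1}\sin(\pi\alpha)(u-1)^{-\alpha}\mathbf 1_{\{u>1\}}$.

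Apply (5) with $k_0=0$ and $U=\lambda_1/2$. The weights are nonnegative because $\sigma\ge0$. For $\lambda_1\ge4$, the omitted part $u>U$ has norm $\lesssim\lambda_1^{-\beta}$. Thus
$$
E_{m,\rho}(C_{\nu,\alpha})\lesssim\lambda_1^{-\beta}+\int_0^{\lambda_1/2}\sigma(u)u^{-1+1/(2q)}e^{-u\tau(u)}du. \tag{15}
$$

*Part 1.* By (7), the right side of (15) is $\lesssim\lambda_1^{-\beta}+t_m^{-s}$.

Since $1-(1+x^\nu)^{-\alpha/\nu}\sim(\alpha/\nu)x^\nu$ as $x\to0$, the Tauberian theorem (Feller, 1971, XIII.5) gives $\bar F(t)\sim\alpha t^{-\nu}/\{\nu\Gamma(1-\nu)\}$. Lemma A.1(a) and (c) then give, for every $\rho$,
$$
E_{m,\rho}(C_{\nu,\alpha})\gtrsim(1+\lambda_1)^{-\beta}+(1+t_m)^{-s}.
$$
Under the constraint $\lambda_1t_m=mH_m$, both bounds have minimum of order $(mH_m)^{-s\beta/(s+\beta)}$. This order is attained at $\lambda_1=(mH_m)^{s/(s+\beta)}$.

*Part 2.* On the support of $\sigma$ we have $y=u/\rho^2\ge1$. By (6),
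$$
e^{-u\tau(u)}\le\frac{y+1}{m+1}\Big(\frac23\Big)^{y-1}.
$$
The integral in (15) is therefore $O(1/m)$, which gives the upper bound. Lemma A.1(c) gives the lower bound. ∎

### A.8 Proof of Theorem 2.5

Let $p(x)=x^2+p_1x+p_0$ attain the minimum defining $\gamma_q$.

*Upper bounds.* Suppose that $\lambda_k\gtrsim m$ and $t_k=1+O(1/m)$. Then $v_k=O(1/m)$ and
$$
\log P_k(x)=t_kx-v_kx^2/2+O(x^3/m^2).
$$
Use this for $x\le x_0=\log^2m$. For $x>x_0$, use the convexity bound $P_k(x)\ge(P_k(x_0)-1)x/x_0$. Together they give, in $L_q$,
$$
1/P_k(x)=e^{-x}\{1-(t_k-1)x+v_kx^2/2\}+o(1/m).
$$

With free poles, take $m$ equal poles with $t_m=1-p_1/(2m)$, and multiply $1/P_m$ by $1+p_0/(2m)$. The error is $p(x)e^{-x}/(2m)+o(1/m)$, whose norm is asymptotic to $\gamma_q/m$.

For the Bernstein poles with fixed $\rho$, write $\omega=\omega(\rho^2)$. If $t_k\to1$, then $m+1-k\sim me^{-\rho^2}$ and $v_k\sim\omega/m$. Take a convex combination of two consecutive basis functions whose mixing measure has mean $1-\omega p_1/(2m)$, and multiply it by $1+\omega p_0/(2m)$. The error is asymptotic to $\omega\gamma_q/m$. Choosing $\rho^2$ to minimize $\omega$ gives the upper bound for $E_m^{\rm range}$.

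*Lower bounds.* We first construct a functional that measures the spread of the mixing measure about $t=1$.

**Claim 2.** *There is a linear functional $\Lambda$ of norm one on $L_q$ (on $C_0[0,\infty)$ if $q=\infty$) such that $\phi(t)=\Lambda(e^{-tx})$ satisfies*
$$
\phi\ge0\text{ on }(0,\infty),\qquad\phi(1)=\phi'(1)=0,\qquad\phi''(1)=2\gamma_q .
$$

*Proof.* By the Hahn–Banach theorem, some $\Lambda$ of norm one annihilates $e^{-x}$ and $xe^{-x}$ and satisfies $\Lambda(pe^{-x})=\|pe^{-x}\|_q=2\gamma_q$. This gives the three values at $t=1$.

By the equality case of Hölder's inequality, $\Lambda$ is integration against a measure that is carried by $\{p\ne0\}$ and has the sign of $p$. The polynomial $p$ must change sign twice on $(0,\infty)$. Otherwise some affine $\ell$ would have the sign of $p$ on $\{x\ge0:p(x)\ne0\}$, giving $\Lambda(\ell e^{-x})>0$.

Let $\ell_t$ be the affine function interpolating $e^{-(t-1)x}$ at the two zeros of $p$. By convexity, $\{e^{-(t-1)x}-\ell_t(x)\}p(x)\ge0$. Hence
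$$
\phi(t)=\Lambda\big(\{e^{-(t-1)x}-\ell_t(x)\}e^{-x}\big)\ge0 . \qquad ∎
$$

Now let $g_m(x)=\sum_kw_k/P_k(x)$ converge to $e^{-x}$ in $L_q$, with poles that may depend on $m$. By Claim 2 and Fubini's theorem,
$$
\|g_m-e^{-x}\|_q\ge\Lambda(g_m)=\sum_kw_k\,\mathbb E\phi(T_k). \tag{16}
$$

We next locate the weights. By monotonicity, $g_m(x)\to e^{-x}$ for every $x>0$. Let $T_k'$ be defined like $T_k$ but with rates $\lambda_j+1$, and put $w_k'=w_k/\{P_k(1)g_m(1)\}$. Then $\sum_kw_k'=1$ and
$$
\sum_kw_k'\,\mathbb Ee^{-xT_k'}=\frac{g_m(1+x)}{g_m(1)}\to e^{-x},\qquad x>-1 .
$$
Convergence of moment generating functions near zero gives $\sum_kw_k'\,\mathbb E(T_k'-1)^2\to0$. By Markov's inequality, there are index sets $I_m$ with $\sum_{I_m}w_k'\to1$ on which $\mathbb E(T_k'-1)^2\to0$ uniformly.

Since $\operatorname{Var}T_k'\ge(\lambda_k+1)^{-2}$, we have $\lambda_k\to\infty$ uniformly on $I_m$. It follows that $t_k\to1$, $v_k\to0$ and $P_k(1)\to e$ uniformly on $I_m$. In particular, $\sum_{I_m}w_k\to1$.

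A sum of independent exponentials satisfies $\mathbb E(T_k-t_k)^4\le9v_k^2$. Hence $\mathbb E|T_k-1|^3\lesssim\{\mathbb E(T_k-1)^2\}^{3/2}$. By Claim 2 and Taylor's theorem, $\phi(t)\ge\gamma_q(t-1)^2-c|t-1|^3$ for all $t>0$. Since $\phi\ge0$, we may drop the indices outside $I_m$ in (16), and we obtain
$$
\|g_m-e^{-x}\|_q\ge(\gamma_q-o(1))\min_{k\in I_m}\frac{v_k}{t_k^2}. \tag{17}
$$

For arbitrary poles, $v_k/t_k^2\ge1/m$ by the Cauchy–Schwarz inequality. This is the elementary case of the bound of Aldous and Shepp (1987), and it gives the limit for $E_m^{\rm free}$.

For the Bernstein poles with any range, put $l=m+1-k$ and $y=\rho^2t_k=\sum_{j=l}^m1/j$. Then
$$
\frac{v_k}{t_k^2}=\frac1{y^2}\sum_{j=l}^m\frac1{j^2}\ge\frac{m+1-l}{y^2\,l\,(m+1)} .
$$
If $l<\sqrt m$, this is $\gtrsim m^{-1/2}(\log m)^{-2}$, which is of larger order than $1/m$. If $l\ge\sqrt m$, then $e^y-1\le(m+1-l)/(l-1)$ gives
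$$
\frac{v_k}{t_k^2}\ge(1-o(1))\frac{\omega(y)}m .
$$
Always $\omega(y)\ge\omega_*$, and for fixed $\rho$ we have $y\to\rho^2$ uniformly on $I_m$. Substitution in (17) gives the two remaining limits. ∎
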